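# Limits of Products of Resolvents and Quasi-ϕ-Nonexpansive Mappings in Uniformly Smooth and Strictly Convex Kadec–Klee Spaces

Claude

*Autonomous unpublished manuscript*

In a Hilbert space, every product of resolvents of monotone mappings is nonexpansive. We determine what replaces this fact in a uniformly smooth and strictly convex real Banach space with the Kadec–Klee property whose norm is not induced by an inner product, however close to such a norm it may be. In finite dimensions, distance is replaced by volume: after conjugation by the duality mapping $J$, the locally uniform limits of products of resolvents are exactly the limits of orientation-preserving diffeomorphisms that do not increase volume. In infinite dimensions, the products approximate every continuous mapping uniformly on compact sets. Mann averages of products do so in all of these spaces. We then require every factor to fix a given point $p$. In dimension at least three, the pointwise closure of these products is the whole class of mappings that are quasi-ϕ-nonexpansive relative to $p$ if and only if $J$ is not affine near $p$.

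## 1. Introduction

In what follows, $E\neq\{0\}$ is a uniformly smooth and strictly convex real Banach space with the Kadec–Klee property, and $E^*$ is its dual. Every finite-dimensional smooth and strictly convex normed space is of this kind. The term *Hilbert space* is used in the isometric sense. The normalized duality mapping is denoted by $J$, and

$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2. \tag{1}$$

Let $C\subset E$ be nonempty, closed and convex, let $A:C\to E^*$ be continuous and monotone, and let $r>0$. The resolvent $K_r$ of the variational inequality for $A$ sends $x\in E$ to the unique $z\in C$ with

$$\langle y-z,Az\rangle+\frac1r\langle y-z,Jz-Jx\rangle\ge0,\quad\forall y\in C. \tag{2}$$

For $A=0$, this is Alber's generalized projection $\Pi_C$ [1].

More generally, we call $R:E\to E$ a *resolvent* if

$$\langle Rx-Ry,JRx-JRy\rangle\le\langle Rx-Ry,Jx-Jy\rangle,\quad\forall x,y\in E. \tag{3}$$

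These are the mappings of firmly nonexpansive type of Kohsaka and Takahashi [2]; see also [3]. They include the mappings $K_r$ and the resolvents of maximal monotone operators and of monotone equilibrium problems [2, 4, 5].

A mapping $T$ is *quasi-ϕ-nonexpansive relative to $p$* if

$$\phi(p,Tx)\le\phi(p,x)\quad\text{for all }x. \tag{4}$$

It is *quasi-ϕ-nonexpansive* if it has a fixed point and (4) holds for each of its fixed points. A resolvent satisfies (4) whenever it fixes $p$.

In 2005, Matsushita and Takahashi [6] based a hybrid projection method on (4). In 2009, Takahashi and Zembayashi [4] and Qin et al. [7] combined such mappings with resolvents of equilibrium problems. In 2011, Zegeye and Shahzad [5] added variational inequalities. Phuangphoo and Kumam [8] then treated Mann averages of products in the present class of spaces.

**Theorem PK.** *Suppose that finitely many continuous monotone variational inequalities, finitely many equilibrium problems satisfying the Blum–Oettli conditions, and two finite families $\{T_i\},\{S_i\}$ of closed quasi-ϕ-nonexpansive mappings on $C$ have a nonempty bounded set $\Omega$ of common solutions. Run through the families cyclically, and let $K_{r_n}$ and $T_{r_n}$ be the resolvents of the first two, where $\inf r_n>0$. Let $\alpha,\beta,\gamma>0$ have sum $1$, let $x_0\in C_0=C$, and put*

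$$\begin{gathered}y_n=J^{-1}(\alpha Jx_n+\beta JT_nK_{r_n}x_n+\gamma JS_nT_{r_n}x_n),\\ C_{n+1}=\{z\in C_n:\phi(z,y_n)\le\phi(z,x_n)\},\qquad x_{n+1}=\Pi_{C_{n+1}}x_0.\end{gathered} \tag{5}$$

*Then $x_n\to\Pi_\Omega x_0$.*

We have included closedness in the statement because the proof in [8] uses it.

In a Hilbert space, (3) implies nonexpansiveness, and this two-point property passes to all products and averages. In a Banach space, the works above pass only the one-point inequality (4) to products and averages. This raises a basic question. *Has some property of resolvents that survives composition been overlooked, or is (4) all there is?*

In this paper, we answer this question. Suppose that $E$ is not a Hilbert space.

1. If $\dim E<\infty$, the closure of the products of resolvents, written in the coordinates $u=Jx$, does not depend on the norm. It is the closure of the diffeomorphisms with Jacobian in $(0,1]$ (Theorem 11(a)).
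2. If $\dim E=\infty$, the products are dense in the continuous mappings for uniform convergence on compact sets. Their Mann averages are dense whether $\dim E$ is finite or infinite (Theorem 11(b), (c)).
3. If $\dim E\ge3$ and $J$ is not affine near $p$, products of resolvents that all fix $p$ interpolate any finite set of injective data in $E\setminus\{p\}$ satisfying (4) strictly. Their pointwise closure is exactly the class (4). The condition on $J$ is necessary, and it always holds at $p=0$ (Theorem 12).

No quantitative departure from Hilbert space is assumed. The results apply to three-dimensional spaces and to arbitrarily small non-Hilbert renormings of $\ell^2$ within our class.

The closest earlier work known to us is the following. Ohta and Sturm [9] showed that gradient flows of convex functions on normed spaces need not be contractive, and that Wasserstein contractivity of the heat flow forces an inner product. Their results concern other flows and specific distances. Volume in dual coordinates has been used to study learning in zero-sum games [10, 11]. The main content of Theorem 11(a) is the converse, that volume and topology are the only obstructions.

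Several tools are borrowed. Enlarging a cone of vector fields is a standard method of geometric control [12]. Approximation by shears goes back to Andersén [13], the argument with a nonpolynomial function is due to Leshno et al. [14], and related ideas were applied to flows by Li et al. [15]. Lemma 8 is a converse of Archimedes' theorem on spherical zones, and its proof by moments is in the spirit of [16].

## 2. Preliminaries

The space $E$ is reflexive, $E^*$ is uniformly convex and smooth, and $J$ is a continuous, strictly monotone bijection [17]. We have $\phi(x,y)\ge(\|x\|-\|y\|)^2$, and $\phi(x,y)=0$ only if $x=y$. Moreover,

$$\phi(x,y)+\phi(y,x)=2\langle x-y,Jx-Jy\rangle. \tag{6}$$

*Definition 1.* Let $\mathcal P(E)$ be the set of finite products of resolvents, and let $\mathcal P_p(E)$ be the set of finite products of resolvents each of which fixes $p$. A *Mann average* of $U_1,\dots,U_k$ is a mapping $J^{-1}\sum_j\alpha_jJU_j$ with $\alpha_j\ge0$ and $\sum_j\alpha_j=1$. A bar over a set of continuous mappings denotes closure for uniform convergence on compact sets.

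Composition is separately continuous for this topology, so the closure of a semigroup is a semigroup.

**Lemma 2.** *If $x_n\to x$, and either $\phi(y_n,x_n)\to0$ or $\phi(x_n,y_n)\to0$, then $y_n\to x$. The mapping $J^{-1}$ and all resolvents are continuous.*

*Proof.* In both cases $\|y_n\|\to\|x\|$. In the first case, every weak cluster point $y$ of $\{y_n\}$ satisfies $\phi(y,x)\le0$. Hence $y_n\rightharpoonup x$, and the Kadec–Klee property gives $y_n\to x$. Together with (6), this proves that $J^{-1}$ is continuous. In the second case, the same argument in $E^*$ gives $Jy_n\to Jx$.

Finally, (3) and (6) give $\phi(Rx_n,Rx)\le2\|Rx_n-Rx\|\,\|Jx_n-Jx\|$. So $\{Rx_n\}$ is bounded and the left side tends to zero. □

**Lemma 3.** *Let $W\subset E$ be a finite-dimensional subspace, with duality mapping $J_W$. If $R$ is a resolvent of $W$, then $R\Pi_W$ is a resolvent of $E$ that extends $R$. If $R=(J_W+A)^{-1}J_W$ with $A:W\to W^*$ continuous and monotone, then $R\Pi_W$ has the form (2) with $C=W$.*

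*Proof.* The point $\Pi_Wx$ minimizes $\phi(\cdot,x)$ on $W$, so $J_W\Pi_Wx=(Jx)|_W$. This gives (3) for $R\Pi_W$. It also gives (2), with $r=1$, after $A$ is composed with a linear extension operator $W^*\to E^*$. □

For the rest of this section, $\dim E=d$ with $2\le d<\infty$. Using a pair of dual bases, we identify $E$ and $E^*$ with $\mathbb R^d$, whose Euclidean norm is $|\cdot|$. Put

$$h(u)=\tfrac12\|u\|_*^2,\qquad\sigma=\nabla h=J^{-1}.$$

The function $h$ is $C^1$, strictly convex and homogeneous of degree two. *Smooth* will mean $C^\infty$, and a *mollifier* is a smooth probability density with compact support. For every mollifier $\rho$, the Hessian of $h*\rho$ is positive definite, because $\partial_vh$ is strictly increasing on each line with direction $v\ne0$.

For a continuous monotone $A:\mathbb R^d\to\mathbb R^d$, the conjugate by $J$ of the resolvent $(J+A)^{-1}J$ is the homeomorphism

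$$R_A=(I+A\circ\sigma)^{-1}. \tag{7}$$

Let $\mathcal S$ be the closure of the semigroup generated by all $R_A$. Let $\mathcal D$ be the semigroup of smooth diffeomorphisms $f$ of $\mathbb R^d$ with $0<\det Df\le1$.

**Lemma 4.** *If $R$ is a resolvent, then $JRJ^{-1}\in\overline{\mathcal D}$.*

*Proof.* Put $f=JRJ^{-1}$. By (3), the pairs $(\sigma f(u),u-f(u))$ form a monotone set. Extend it to a maximal monotone operator $M$. The Euclidean Yosida approximation $M_{1/n}$ is everywhere defined, monotone and Lipschitz, and $M_{1/n}(x+w/n)=w$ for $w\in Mx$. Mollification gives a smooth monotone $A_n$ with $|A_n-M_{1/n}|\le1/n$.

Let $\sigma_n=\sigma*\rho_n$, where the supports of the mollifiers $\rho_n$ shrink to $0$. For constants $c_1,c_2>0$ independent of $n$,

$$\langle\sigma_nv,v\rangle\ge c_1|v|^2-c_2,\qquad|\sigma_nv|\le c_2(1+|v|). \tag{8}$$

The mapping $\Psi_n=I+A_n\circ\sigma_n$ satisfies

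$$\langle\sigma_nv-\sigma_nv',\Psi_nv-\Psi_nv'\rangle\ge\langle\sigma_nv-\sigma_nv',v-v'\rangle.$$

So it is injective and, by (8), proper. Its Jacobian is $\det(I+Q^{1/2}BQ^{1/2})$, where $Q=D\sigma_n$ and $B=DA_n\circ\sigma_n$. The matrix $Q^{1/2}BQ^{1/2}$ has a positive semidefinite symmetric part, so its eigenvalues have nonnegative real parts. Thus the Jacobian is at least $1$, and $\Psi_n^{-1}\in\mathcal D$.

Let $u_n\to u$, and put $v_n=\Psi_n^{-1}u_n$, $v=f(u)$ and $w=u-v$. Monotonicity of $A_n$ at the points $\sigma_nv_n$ and $\sigma v+w/n$ gives

$$\langle\sigma_nv_n-\sigma v+o(1),\,v_n-v+o(1)\rangle\le0.$$

By (8), $\{v_n\}$ is bounded. By the strict monotonicity of $\sigma$, its only cluster point is $v$. Hence $\Psi_n^{-1}\to f$ locally uniformly. □

**Lemma 5** (Palais [18]). *An orientation-preserving smooth embedding of a closed ball of $\mathbb R^d$ into $\mathbb R^d$ extends to a smooth diffeomorphism of $\mathbb R^d$ that is the identity outside a compact set.*

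A smooth diffeomorphism $g$ is called *admissible* if $g^{-1}\mathcal Sg\subset\mathcal S$. This holds whenever $g,g^{-1}\in\mathcal S$. In particular it holds for translations, which are the $R_A$ with $A$ constant. Positive dilations are also admissible, since $s^{-1}R_A(s\,\cdot)=R_{A'}$ with $A'=s^{-1}A(s\,\cdot)$.

Let $\mathcal V$ be the set of continuous vector fields $X$ on $\mathbb R^d$ such that, for every compact $K$,

$$\frac1t\inf_{U\in\mathcal S}\ \sup_{u\in K}|U(u)-u-tX(u)|\longrightarrow0\quad\text{as }t\downarrow0. \tag{9}$$

**Lemma 6.** *The following statements hold.*

1. *$\mathcal V$ is a closed convex cone.*
2. *$-A\circ\sigma\in\mathcal V$ for every continuous monotone $A$.*
3. *If $X\in\mathcal V$ and $g$ is admissible, then $g^*X:=(Dg)^{-1}(X\circ g)\in\mathcal V$.*
4. *If $f_t$, $0\le t\le1$, is a smooth family of diffeomorphisms with $f_0=I$ and $X_t:=\dot f_t\circ f_t^{-1}\in\mathcal V$ for all $t$, then $f_1\in\mathcal S$.*

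*Proof.* (1) The expression in (9) is $1$-Lipschitz in $X|_K$, so $\mathcal V$ is closed. Positive multiples are obtained by rescaling $t$. For sums, compose approximants of $I+tX$ and $I+tX'$ chosen on a compact neighborhood of $K$.

(2) Let $v=R_{tA}u$. By monotonicity,

$$(\|v\|_*-\|u\|_*)^2\le\langle\sigma v-\sigma u,v-u\rangle\le-t\langle\sigma v-\sigma u,A\sigma u\rangle.$$

So $v$ is bounded for $u\in K$ and $t\le1$. Therefore $v=u-tA\sigma v=u-tA\sigma u+o(t)$ uniformly on $K$.

(3) If $U=I+tX+o(t)$ on $g(K)$, then $g^{-1}Ug=I+tg^*X+o(t)$ on $K$.

(4) Let $K'$ be a closed ball containing the $1$-neighborhood of $\bigcup_tf_t(K)$, and let $L$ be a common Lipschitz constant of the $X_t$ on $K'$. The family $\{X_t|_{K'}\}$ is compact, so (9) holds uniformly over it. Hence there are $\delta_n\to0$ and $U_{n,k}\in\mathcal S$ with

$$\Big|U_{n,k}-I-\frac1nX_{k/n}\Big|\le\frac{\delta_n}n\ \text{ on }K',\qquad\Big|f_{(k+1)/n}-f_{k/n}-\frac1nX_{k/n}\circ f_{k/n}\Big|\le\frac{\delta_n}n\ \text{ on }K.$$

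The errors $\varepsilon_k=\sup_K|U_{n,k-1}\cdots U_{n,0}-f_{k/n}|$ satisfy $\varepsilon_{k+1}\le(1+L/n)\varepsilon_k+2\delta_n/n$ as long as $\varepsilon_k\le1$. Thus $\varepsilon_n\le2e^L\delta_n$ for large $n$. □

The remaining lemmas concern a prescribed point $p\in E$. Put $u_0=Jp$ and

$$H(u)=\tfrac12\phi(p,\sigma u)=h(u)-\langle p,u\rangle+\tfrac12\|p\|^2,\qquad\Sigma_c=\{H=c\}. \tag{10}$$

The function $H$ is strictly convex and coercive, $\nabla H=\sigma-p$, and $\min H=H(u_0)=0$. If $Ap=0$, then $R_Au_0=u_0$ and $H\circ R_A\le H$.

For linearly independent $a,b\in E^*$, the mapping $A_{a,b}x=\langle x-p,b\rangle a-\langle x-p,a\rangle b$ is monotone and vanishes at $p$. We consider the equation

$$\dot u=-A_{a,b}\sigma u=\partial_aH(u)\,b-\partial_bH(u)\,a. \tag{11}$$

Let $O$ be the set where its right side is nonzero. Each plane $z$ parallel to $\operatorname{span}\{a,b\}$ contains exactly one point outside $O$, the minimizer of $H|_z$. So $O$ is open and dense.

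**Lemma 7.** *Equation (11) defines a continuous flow $\Phi_t$, and $(R_{(t/n)A_{a,b}})^nu\to\Phi_tu$ for all $u$ and $t>0$. Its nonconstant orbits are the closed curves $z\cap\Sigma_c$ with $c>\min_zH$. Their period is continuous in $(z,c)$ and equals*

$$\tau(z,c)=\frac{\partial}{\partial c}\operatorname{area}\big(z\cap\{H\le c\}\big), \tag{12}$$

*where area is measured in the basis $a,b$.*

*Proof.* A solution stays in one plane $z$ and preserves $H$. In particular, a solution through the minimizer of $H|_z$ is constant. In polar coordinates about this minimizer, $z\cap\Sigma_c$ is a curve $r=r(z,\vartheta,c)$, where $r$ is continuous and $\partial_cr=1/\partial_rH>0$. On this curve, (11) reads $\dot\vartheta=\partial_rH/r$. The right side is a positive continuous function of $\vartheta$. So solutions are unique and have period

$$\int_0^{2\pi}\frac r{\partial_rH}\,d\vartheta=\frac{\partial}{\partial c}\int_0^{2\pi}\frac{r^2}2\,d\vartheta.$$

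Uniqueness implies continuous dependence on the initial point.

The iterates of $R_{(t/n)A_{a,b}}$ form the implicit Euler scheme for (11). They stay in $\{H\le H(u)\}$, so the Euler polygons are uniformly Lipschitz. Every subsequential limit solves (11), and convergence follows from uniqueness. □

We also regard $\tau$ as a function on $O$. The next lemma shows that the period can be constant only if the norm is locally Euclidean.

**Lemma 8.** *Let $d\ge3$ and $0<\alpha<\beta$. Suppose that $h$ does not agree on $\{H<\beta\}$ with a polynomial of degree at most two. Then, for some $a,b$, the period $\tau$ takes uncountably many values on $O\cap\{\alpha<H<\beta\}$.*

*Proof.* Suppose not. For each $a,b$, the set $\{(z,c):\max(\alpha,\min_zH)<c<\beta\}$ is convex, so $\tau$ is constant on it.

Let $Z$ be a three-dimensional linear subspace containing $u_0$. Put $B_c=Z\cap\{H\le c\}$, and let $V(c)$ be its volume. For a nonzero linear functional $\xi$ on $Z$, write

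$$\xi(B_c)=[\mu_c(\xi)-w_c(\xi),\ \mu_c(\xi)+w_c(\xi)].$$

The endpoints are continuous in $c>0$. Apply (12) to a basis $a,b$ of $\ker\xi$. By Fubini's theorem, there is $\kappa(\xi)>0$ such that

$$\int_{B_{c'}\setminus B_c}\psi(\xi(u))\,du=\kappa(\xi)\int_c^{c'}\int_{\xi(B_s)}\psi(t)\,dt\,ds$$

for continuous $\psi$ and $\alpha<c<c'<\beta$. Taking $\psi=1,t,t^2$ and differentiating, we obtain

$$V'=2\kappa(\xi)w_c(\xi),\qquad\frac d{dc}\int_{B_c}\xi=V'\mu_c(\xi),\qquad\frac d{dc}\int_{B_c}\xi^2=V'\Big(\mu_c(\xi)^2+\frac{w_c(\xi)^2}3\Big). \tag{13}$$

The first identity gives $V'>0$. The second shows that $\mu_c$ is linear, say $\mu_c(\xi)=\xi(z_c)$. The third shows that $w_c^2$ is a quadratic form. Since $\mu_c+w_c$ is the support function of $B_c$, this set is an ellipsoid with center $z_c$.

Now $\int_{B_c}u\,du=Vz_c$. The second identity in (13) becomes $(Vz_c)'=V'z_c$, so $z_c$ is a constant $z_*$. By the first identity, $B_c=z_*+r(c)B$ for a fixed centered ellipsoid $B$, where $r=V'$. From $V=r^3\operatorname{vol}B$, we get $(r^2)'=2/(3\operatorname{vol}B)$. Thus, on the shell $Z\cap\{\alpha<H<\beta\}$, the value $H(u)$ is an affine function of the squared $B$-norm of $u-z_*$.

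It follows that $h$ agrees on this shell with a polynomial of degree at most two. By Euler's identity, that polynomial is homogeneous of degree two. Every nonzero $u\in Z$ with $H(u)<\beta$ has a positive multiple in the shell. Hence the agreement extends to $Z\cap\{H<\beta\}$.

Every segment lies in some such $Z$. Therefore $\partial_v^3h=0$ in the sense of distributions on the convex open set $\{H<\beta\}$, for every $v$. By polarization, all third derivatives of $h$ vanish there. This contradicts the hypothesis. □

Let $G$ be the group of homeomorphisms generated by all the flows (11).

**Lemma 9.** *Let $d\ge3$, and let $\gamma\subset\Sigma_c$ be a nonconstant orbit of (11). If a nonempty set $Y\subset\Sigma_c$ contains each curve $g\gamma$, $g\in G$, that it meets, then $Y=\Sigma_c$.*

*Proof.* Call two points of $\Sigma_c$ equivalent if they coincide or are joined by a finite chain of curves $g\gamma$. Then $Y$ is a union of classes, and $G$ permutes the classes. It suffices to show that the class $Y_0$ containing $\gamma$ is $\Sigma_c$.

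Since $\gamma$ is a closed convex plane curve, $\nabla H$ takes two linearly independent values $n_1,n_2$ on it. A flow (11) with $a,b\in\ker n_i$ fixes a point of $\gamma$, so it preserves $Y_0$. Since $\dim\ker n_i\ge2$, any two points of $\Sigma_c$ at which $n_i$ has the same value lie on one orbit of such a flow. Therefore

$$u\in Y_0,\quad v\in\Sigma_c,\quad\langle n_i,u-v\rangle=0\ \text{ for some }i\quad\Longrightarrow\quad v\in Y_0. \tag{14}$$

Let $\pi=(n_1,n_2):\mathbb R^d\to\mathbb R^2$. As $\ker\pi\ne\{0\}$, the set $\Delta=\pi(\Sigma_c)=\pi(\{H\le c\})$ is a plane convex body. Any two of its interior points are joined inside it by finitely many horizontal and vertical segments.

Through a boundary point $\pi(u)$, $u\in\Sigma_c$, the horizontal or the vertical line meets the interior of $\Delta$. Otherwise both $n_1$ and $n_2$ would attain an extremum over $\{H\le c\}$ at $u$, and both would be parallel to $\nabla H(u)$. So any two points of $\Delta$ are joined by such a chain of segments, and (14) gives $Y_0=\Sigma_c$. □

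Let $\mathcal X$ be the set of $m$-tuples of distinct points of $\mathbb R^d\setminus\{u_0\}$. Mappings act on tuples coordinatewise. Put $A_\varepsilon x=\varepsilon(x-p)$.

**Lemma 10.** *Let $\varepsilon>0$, $\mathbf v\in\mathcal X$ and $\mathbf w=\mathbf v+A_\varepsilon\sigma\mathbf v$. For all $(\mathbf w',\mathbf v')$ close enough to $(\mathbf w,\mathbf v)$, there is a continuous monotone $A$ with $Ap=0$ and $R_A\mathbf w'=\mathbf v'$.*

*Proof.* Choose Lipschitz functions $\chi_i$ that equal $1$ near $\sigma v_i$ and vanish near $p$ and near $\sigma v_j$, $j\ne i$. Put

$$Ax=A_\varepsilon x+\sum_i\chi_i(x)\,(w_i'-v_i'-A_\varepsilon\sigma v_i').$$

For $(\mathbf w',\mathbf v')$ close to $(\mathbf w,\mathbf v)$, the sum is $\varepsilon$-Lipschitz, so $A$ is monotone. Moreover, $Ap=0$ and $v_i'+A\sigma v_i'=w_i'$. □

## 3. Main Results

We first describe the limits of products when no common solution is prescribed.

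**Theorem 11.** *Let $E$ be a uniformly smooth and strictly convex real Banach space with the Kadec–Klee property that is not a Hilbert space.*

*(a) If $\dim E<\infty$, then $T\in\overline{\mathcal P(E)}$ if and only if $JTJ^{-1}\in\overline{\mathcal D}$. When $f=JTJ^{-1}$ is $C^1$ with nowhere vanishing Jacobian, this holds if and only if $f$ is injective and $0<\det Df\le1$.*

*(b) If $\dim E=\infty$, then $\overline{\mathcal P(E)}$ consists of all continuous mappings $E\to E$.*

*(c) In either case, every continuous mapping $E\to E$ can be approximated uniformly on compact sets by Mann averages of members of $\mathcal P(E)$.*

*All approximations can be made with resolvents (2) in which $C$ is a finite-dimensional subspace.*

*Proof.* The proof has seven steps. In Steps 1–6, $\dim E=d<\infty$, so that $d\ge2$. Put $\mathcal L=\mathcal V\cap(-\mathcal V)$. By Lemma 6, $\mathcal L$ is a closed linear space that contains the constant fields and the fields $S\sigma$ with $S$ skew-symmetric. Both $\mathcal V$ and $\mathcal L$ are invariant under translations. Passing to the limit in Riemann sums, we see that they are invariant under mollification.

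*Step 1.* We show that $SL(d,\mathbb R)\subset\mathcal S$.

Let $\rho$ be a mollifier, $w\in\mathbb R^d$, and $Q=D^2(h*\rho)(w)$. For skew-symmetric $S$ and $s>0$, the field

$$u\mapsto s^{-1}S\big(\nabla(h*\rho)(w+su)-\nabla(h*\rho)(w)\big)$$

belongs to $\mathcal L$. Letting $s\downarrow0$, we find that the linear field $SQ$ belongs to $\mathcal L$.

These matrices $Q$ are not all proportional. Otherwise, in a suitable basis, each $h*\rho$ would satisfy $\partial_i\partial_j(h*\rho)=\lambda\delta_{ij}$ for some function $\lambda$. For $i\ne j$, this gives $\partial_j\lambda=\partial_i\big(\partial_i\partial_j(h*\rho)\big)=0$. Then every $h*\rho$, and hence $h$, would be a polynomial of degree at most two, and $E$ would be a Hilbert space.

Take two nonproportional matrices $Q$, and choose the basis so that they are $I$ and $\operatorname{diag}(q_1,\dots,q_d)$ with $q_1\ne q_2$. Then all skew-symmetric matrices lie in $\mathcal L$. With $S=e_1e_2^\top-e_2e_1^\top$, so does

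$$S\operatorname{diag}(q_1,\dots,q_d)-q_1S=(q_2-q_1)e_1e_2^\top.$$

By Lemma 6(4), $\mathcal S$ contains $SO(d)$ and all matrices $I+te_1e_2^\top$, $t\in\mathbb R$. Conjugation by signed permutation matrices of determinant one gives all $I+te_ie_j^\top$, $i\ne j$. These generate $SL(d,\mathbb R)$. Consequently, every linear mapping with positive determinant is admissible.

*Step 2.* We show that $\mathcal L$ contains every field

$$u\mapsto\psi(\langle a,u\rangle)\,b,\qquad\psi\in C(\mathbb R),\quad\langle a,b\rangle=0. \tag{15}$$

There is a line $w+te$ on which $h$ is not a polynomial of degree at most two. Indeed, if $h(w+te)$ is such a polynomial, its leading coefficient is $h(e)$, so $h(w+e)+h(w-e)=2h(w)+2h(e)$. This parallelogram law cannot hold for all $w,e$.

Choose a new basis with $e_1=e$, and put $\psi_0(t)=\partial_1h(w+te_1)$. This function is not affine and grows at most linearly. So it is not a polynomial. The field $X(u)=\partial_1h(w+u)e_2-\partial_2h(w+u)e_1$ lies in $\mathcal L$. For $g=\operatorname{diag}(1,s,\dots,s)$, we have, locally uniformly,

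$$s\,g^*X(u)=\partial_1h(w+gu)e_2-s\,\partial_2h(w+gu)e_1\longrightarrow\psi_0(u_1)e_2\quad\text{as }s\downarrow0.$$

Thus $\psi_0$ belongs to $\mathcal F=\{\psi\in C(\mathbb R):\psi(u_1)e_2\in\mathcal L\}$. This is a closed linear space, invariant under translations and positive dilations.

Fix $k\ge0$. Since $\psi_0$ is not a polynomial, some translate $\psi$ of some mollification of $\psi_0$ satisfies $\psi^{(k)}(0)\ne0$. Differentiating $\psi(st)$ $k$ times in $s$ shows that $t^k\psi^{(k)}(st)\in\mathcal F$ for $s>0$. Letting $s\downarrow0$ gives $t^k\in\mathcal F$. Hence $\mathcal F=C(\mathbb R)$. Now (15) follows from Lemma 6(3), applied to linear mappings with positive determinant.

*Step 3.* We show that every smooth field $X$ with $\operatorname{div}X\le0$ lies in $\mathcal V$.

Suppose that $X\notin\mathcal V$. By the Hahn–Banach theorem, there is a compactly supported vector measure $\nu$ whose pairing is nonnegative with every member of $\mathcal V$ and negative with $X$. After mollifying, we may assume that $\nu$ is a smooth field.

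The field $\nu$ annihilates the fields (15). Taking $\psi=\cos$ and $\psi=\sin$, we see that its Fourier transform $\hat\nu(a)$ is parallel to $a$ for every $a\neq 0$. Hence $\partial_i\nu_j=\partial_j\nu_i$, and $\nu=\nabla q$. The complement of a ball is connected, so we may take $q$ with compact support. Integration by parts gives

$$\int q\,(-\operatorname{div}Z)\ge0\quad\text{for all }Z\in\mathcal V\cap C^1,\qquad\int q\,(-\operatorname{div}X)<0. \tag{16}$$

In particular, $q<0$ on some closed cube $B=I_1\times\dots\times I_d$.

The derivative of the convex function $(1+\|x\|^2)^{1/2}$ is monotone. By Lemma 6(2), the $C^1$ field $Z(u)=-u(1+2h(u))^{-1/2}$ therefore lies in $\mathcal V$. The function

$$\theta=-\operatorname{div}Z=\frac{d+2(d-1)h}{(1+2h)^{3/2}}$$

is positive and bounded, and it tends to zero at infinity.

Choose smooth functions $\psi_j\ge0$ that vanish exactly on $I_j$. Let $g_n$ be the mapping $u\mapsto u+n\sum_{j\ge2}\psi_j(u_j)e_1$, followed by $u\mapsto u+n\psi_1(u_1)e_2$. By Step 2 and Lemma 6(4), $g_n$ is admissible. It preserves volume and fixes every point of $B$, and $|g_n(u)|\to\infty$ for each $u\notin B$. Since $\operatorname{div}g_n^*Z=(\operatorname{div}Z)\circ g_n$, dominated convergence and (16) give

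$$0\le\int q\,(\theta\circ g_n)\longrightarrow\int_Bq\,\theta<0.$$

This is a contradiction.

*Step 4.* We show that every injective $C^1$ mapping $f$ with $0<\det Df\le1$ lies in $\mathcal S$.

First let $g$ be a smooth diffeomorphism with $\det Dg=1$. By Step 1, we may assume that $g(0)=0$ and $Dg(0)=I$. The mappings $g_t(u)=g(tu)/t$, with $g_0=I$, form a smooth family of volume-preserving diffeomorphisms. Its velocity fields have zero divergence. So $g\in\mathcal S$ by Step 3 and Lemma 6(4).

Now fix a cube $K$ centered at $0$ and a closed ball $K'$ containing $K$ in its interior. On $K'$, we may replace $f$ by an arbitrarily close mapping $(1-\varepsilon)(f*\rho)$ that is a smooth embedding with Jacobian in $(0,1)$. By Lemma 5, we may then assume that $f$ is a smooth diffeomorphism of $\mathbb R^d$, equal to the identity outside a compact set, with $\delta:=\det Df\le1$ on $K'$. Write $u=(u_1,u')$ and define

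$$k(u)=\Big(\int_0^{u_1}\delta(s,u')\,ds,\ u'\Big).$$

This is a diffeomorphism of $\mathbb R^d$ with Jacobian $\delta$. Thus $g=f\circ k^{-1}$ has Jacobian one and belongs to $\mathcal S$.

Let $0\le\chi\le1$ be smooth, equal to $1$ on $K$, and supported in $K'$. Define $\tilde k$ in the same way as $k$, with $\tilde\delta=\chi\delta+1-\chi\in(0,1]$ in place of $\delta$. Then $\tilde k=k$ on $K$. The diffeomorphisms $(1-t)I+t\tilde k$ have Jacobian $1-t+t\tilde\delta$, which is nonincreasing in $t$. By Liouville's formula, their velocity fields have nonpositive divergence. Hence $\tilde k\in\mathcal S$, and $f=g\circ\tilde k$ on $K$. Since $K$ is arbitrary, the claim follows.

*Step 5.* We prove (a).

Step 4 and Lemma 4 give

$$\overline{\mathcal D}\subset\mathcal S\subset J\,\overline{\mathcal P(E)}\,J^{-1}\subset\overline{\mathcal D}.$$

It remains to prove necessity in the $C^1$ criterion. Let $f_n\in\mathcal D$ converge to a $C^1$ mapping $f$ with nowhere vanishing Jacobian. Let $B$ be an open ball on whose closure $f$ is injective, and let $K\subset f(B)$ be compact. For large $n$ and all $y\in K$, the Brouwer degrees satisfy

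$$\deg(f_n,B,y)=\deg(f,B,y)=\operatorname{sign}\det Df.$$

The left side is $0$ or $1$. Hence $\det Df>0$ and $K\subset f_n(B)$. This gives $\operatorname{vol}K\le\operatorname{vol}B$, so $\operatorname{vol}f(B)\le\operatorname{vol}B$ and $\det Df\le1$. If $f$ took the same value at two points, the same argument on two disjoint balls would contradict the injectivity of $f_n$.

*Step 6.* We prove (c) in finite dimensions.

The semigroup $\mathcal S=\overline{\mathcal D}$ contains every singular linear mapping. For each linear splitting of $\mathbb R^d$, it also contains every *shear* $(v,w)\mapsto(v,w+\psi(v))$ with $\psi$ continuous. So, for arbitrary $a,b\in\mathbb R^d$ and $\psi\in C(\mathbb R)$, it contains the composition

$$u\ \mapsto\ \langle a,u\rangle e_1\ \mapsto\ \langle a,u\rangle e_1+\psi(\langle a,u\rangle)e_2\ \mapsto\ \psi(\langle a,u\rangle)\,b.$$

This family is closed under scalar multiplication, so its convex hull is its linear span. Powers of linear forms span all polynomials, so this span is dense in the continuous mappings. Conjugation by $J^{-1}$ turns convex combinations into Mann averages.

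*Step 7.* We prove (b), which contains (c) in infinite dimensions.

Let $T$ be continuous and $K\subset E$ compact. Choose increasing finite-dimensional subspaces $W_n$ such that $W_1$ is not a Hilbert space and $\overline{\bigcup W_n}\supset K\cup T(K)$.

If $x_n\to x\in\overline{\bigcup W_n}$, choose $w_n\in W_n$ with $w_n\to x$. Then $\phi(\Pi_{W_n}x_n,x_n)\le\phi(w_n,x_n)\to0$, so $\Pi_{W_n}x_n\to x$ by Lemma 2. Applying this twice, we see that $\Pi_{W_n}T\Pi_{W_n}\to T$ uniformly on $K$. It therefore suffices to approximate $T_0\Pi_W$ on $K$, where $W=W_n$ and $T_0:W\to W$ is continuous.

Take a subspace $W'\supset W$ with $\dim W'=2\dim W$. Identify $(W')^*$ linearly with $W^*\times W^*$ so that the first coordinate is restriction to $W$. For $x\in W$, we have $J_{W'}x=(v,\eta(v))$, where $v=J_Wx$ and $\eta$ is continuous. Put $f=J_WT_0J_W^{-1}$. The three moves

$$(v,\eta(v))\ \mapsto\ (v,f(v))\ \mapsto\ (f(v),0)\ \mapsto\ (f(v),\eta(f(v)))$$

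are performed by a shear, a singular linear mapping and a shear. By (a), some member of $\overline{\mathcal P(W')}$ thus agrees with $T_0$ on $W$. Approximate it by a product on the compact set $\Pi_W(K)$, extend the factors to $E$ by Lemma 3, and compose with $\Pi_W$.

Only mappings (7) and their extensions from Lemma 3 were used, which proves the last assertion. □

We now turn to the situation of Theorem PK, where the resolvents have a common fixed point. Translations, on which the preceding proof rests, are no longer available. We use instead the fact that one flow (11) can turn different points at different speeds.

**Theorem 12.** *Let $E$ be a uniformly smooth and strictly convex real Banach space with the Kadec–Klee property, let $3\le\dim E\le\infty$, and let $p\in E$. The following statements are equivalent.*

*(i) $J$ is not affine on any ball centered at $p$.*

*(ii) Whenever $x_1,\dots,x_m$ are distinct, $y_1,\dots,y_m$ are distinct, and*

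$$0<\phi(p,y_i)<\phi(p,x_i),\quad i=1,\dots,m, \tag{17}$$

*there is $U\in\mathcal P_p(E)$ with $Ux_i=y_i$ for all $i$.*

*(iii) The closure of $\mathcal P_p(E)$ in the topology of pointwise norm convergence is the set of all mappings $E\to E$ that are quasi-ϕ-nonexpansive relative to $p$.*

*The factors in (ii) can be taken of the form (2), with $C$ a finite-dimensional subspace. For $p=0$, statement (i) holds if and only if $E$ is not a Hilbert space.*

*Proof.* The assertion about $p=0$ holds because $J$ is homogeneous, and is linear only in Hilbert spaces. Steps 1–5 prove that (i) implies (ii).

*Step 1.* We reduce to finite dimensions.

Choose $\ell>0$ with $2\ell<\min_i\phi(p,y_i)$, and an open ball $N$ about $p$ on which $\phi(p,\cdot)<2\ell$. By (i) and the continuity of $J$, there are $x,y\in N$ and $e\in E$ with

$$\Big\langle e,\,Jx+Jy-2J\Big(\frac{x+y}2\Big)\Big\rangle\ne0.$$

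Let $W$ be a subspace of finite dimension $d\ge3$ containing $p,x,y,e$ and all the $x_i,y_i$. Then $J_W$ is not affine on $N\cap W$. By Lemma 3, we may assume that $E=W$.

In the notation (10), $h$ is not a polynomial of degree at most two on $\{H<\ell\}$. Otherwise $\sigma$ would be affine and injective on this open set, which contains $J(N)$, and $J$ would be affine on $N$. So Lemma 8 applies whenever $\beta\ge\ell$.

*Step 2.* We introduce the set of approximately reachable tuples.

Let $\mathbf u=(Jx_1,\dots,Jx_m)\in\mathcal X$. Let $\Gamma\subset(\mathbb R^d)^m$ be the closure of the set of images of $\mathbf u$ under finite products of mappings $R_A$ with $Ap=0$. Each such $R_A$ maps $\Gamma$ into itself. By Lemma 7, so does each $g\in G$; time is reversed by exchanging $a$ and $b$.

Every $\mathbf w\in\Gamma\cap\mathcal X$ is a limit of interior points of $\Gamma$. Indeed, $R_{A_\varepsilon}\mathbf w$ is an interior point by Lemma 10, and it tends to $\mathbf w$ as $\varepsilon\downarrow0$.

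*Step 3.* We show that one point can be moved independently of the others. More precisely, let $N_1\times N'\subset\Gamma$, where $N_1\subset\{H>\ell\}$ and $N'\subset(\mathbb R^d)^{m-1}$ are nonempty and open. We claim that

$$H^{-1}(H(N_1))\times N'\subset\Gamma. \tag{18}$$

The set $Y=\{w:\{w\}\times N'\subset\Gamma\}$ is closed and contains $N_1$. The set $H(N_1)$ is open, since $\nabla H\ne0$ on $N_1$. Take any interval $(\alpha,\beta)\subset H(N_1)$, choose $a,b$ by Lemma 8, and put $\omega=1/\tau$ on $O$.

Let $\Lambda$ be the set of numbers $\lambda$ such that $\omega\equiv\lambda$ on some nonempty open set. This set is countable. Hence there is a nonconstant orbit $\gamma\subset\Sigma_c$, with $\alpha<c<\beta$, whose frequency $\omega_*$ is not in the rational span of $\Lambda$.

For rational $r_2,\dots,r_m$, the relatively closed set

$$\Big\{(v_2,\dots,v_m)\in O^{m-1}:\sum_{k\ge2}r_k\omega(v_k)=\omega_*\Big\}$$

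has empty interior. For if it contained a product of open sets, $\omega$ would be constant on the $k$th factor whenever $r_k\ne0$, and $\omega_*$ would be in the rational span of $\Lambda$. By Baire's theorem, the set $\mathcal G$ of tuples in $O^{m-1}$ that avoid all these sets is dense in $(\mathbb R^d)^{m-1}$.

Kronecker's theorem states that the closure of the line $t(\omega_1,\dots,\omega_m)$ in $\mathbb R^m/\mathbb Z^m$ consists of the points $\vartheta$ such that $\sum n_k\vartheta_k\in\mathbb Z$ for every integer relation $\sum n_k\omega_k=0$. Apply it to the frequencies of a tuple $(w,\mathbf v')\in\gamma\times\mathcal G$. Every integer relation has $n_1=0$. Therefore

$$\gamma\times\{\mathbf v'\}\subset\overline{\{\Phi_t(w,\mathbf v'):t\in\mathbb R\}}. \tag{19}$$

Suppose now that $gw\in Y$ for some $g\in G$ and $w\in\gamma$. Then $\{w\}\times g^{-1}N'\subset\Gamma$. By (19), $\gamma\times(g^{-1}N'\cap\mathcal G)\subset\Gamma$. Since $g^{-1}N'$ is open, $\mathcal G$ is dense and $\Gamma$ is closed, we get $\gamma\times g^{-1}N'\subset\Gamma$. That is, $g\gamma\subset Y$.

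As $Y$ meets $\Sigma_c$, Lemma 9 gives $\Sigma_c\subset Y$. The levels $c$ obtained in this way are dense in $H(N_1)$. Since $Y$ is closed and $H$ increases strictly along rays from $u_0$, (18) follows.

*Step 4.* We show that $\Gamma$ contains every tuple $\mathbf w$ with $\ell<H(w_i)<H(u_i)$ for all $i$.

Apply (18) to each coordinate in turn, starting from a product neighborhood of an interior point of $\Gamma$. Then pass to the limit using Step 2. This gives

$$\mathbf w\in\Gamma\cap\mathcal X,\quad\min_iH(w_i)>\ell\quad\Longrightarrow\quad\prod_i\Sigma_{H(w_i)}\subset\Gamma. \tag{20}$$

In particular, (20) applies to $\mathbf u$. It remains to lower one level at a time.

Suppose that $\prod_i\Sigma_{c_i}\subset\Gamma$ with all $c_i>\ell$, and let $\ell<c_1'<c_1$. Fix $a\ne0$. The derivative $\partial_aH(u_0+sa)$ has the sign of $s$. Choose $0<s'<s$ such that

$$w_1=u_0+sa\in\Sigma_{c_1},\qquad w_1'=u_0+s'a\in\Sigma_{c_1'}.$$

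For $i\ge2$, choose distinct points $w_i\in\Sigma_{c_i}$ with $\partial_aH(w_i)<0$. The mapping

$$Ax=\frac{s-s'}{\partial_aH(w_1')}\max\{\langle x-p,a\rangle,0\}\,a$$

is continuous and monotone, and $Ap=0$. We have $R_Aw_1=w_1'$ and $R_Aw_i=w_i$ for $i\ge2$. So $(w_1',w_2,\dots,w_m)\in\Gamma\cap\mathcal X$. By (20), $c_1$ may be replaced by $c_1'$. The other coordinates are treated in the same way.

*Step 5.* We reach the targets exactly.

Let $\mathbf v=(Jy_1,\dots,Jy_m)\in\mathcal X$. For small $\varepsilon$, the tuple $\mathbf w=\mathbf v+A_\varepsilon\sigma\mathbf v$ lies in $\Gamma$, by (17) and Step 4. Hence some product of mappings $R_A$ with $Ap=0$ carries $\mathbf u$ so close to $\mathbf w$ that Lemma 10 applies. One more factor carries the resulting tuple to $\mathbf v$. This proves (ii).

*Step 6.* We show that (ii) implies (iii).

Inequality (4) passes to products and to pointwise limits. Conversely, let $T$ satisfy (4), so that $Tp=p$. Let $x_1,\dots,x_m$ be distinct and different from $p$. The function $\phi(p,J^{-1}\cdot)$ is convex and $J$ is a homeomorphism. Hence $Tx_i$ lies in the closure of the open set $\{y:0<\phi(p,y)<\phi(p,x_i)\}$. So we may choose distinct $y_i$ that satisfy (17) and are arbitrarily close to $Tx_i$, and then apply (ii).

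*Step 7.* We show that (iii) implies (i).

Suppose that $Jx=Jp+Q(x-p)$ on a ball $N$ about $p$, with $Q$ linear. Then $Q$ is bounded. It is symmetric, being a second derivative, and it is positive definite. Put $|x|_Q=\langle x,Qx\rangle^{1/2}$.

By Lemma 2, the neighborhood $N_c=\{x:\phi(p,x)<c\}$ of $p$ lies in $N$ for some $c>0$. A resolvent fixing $p$ maps $N_c$ into itself. By (3) and the Cauchy–Schwarz inequality, it is nonexpansive there for $|\cdot|_Q$. The same is then true of every pointwise limit of members of $\mathcal P_p(E)$.

Now take the mapping that sends one point of $N_c\setminus\{p\}$ to $p$ and fixes all other points. It satisfies (4) but is not nonexpansive for $|\cdot|_Q$ on $N_c$. So (iii) fails. □

## 4. Deduced Theorems

Call a continuous function $\Theta:E^m\to\mathbb R$ a *Lyapunov functional* for a family of mappings if

$$\Theta(Rx_1,\dots,Rx_m)\le\Theta(x_1,\dots,x_m)$$

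for every $R$ in the family and all $x_1,\dots,x_m$. The inequality passes to products and to their pointwise limits. Theorem 11 shows that no continuous change of distance can restore the Hilbert space theory.

**Corollary 13.** *For a nonzero uniformly smooth and strictly convex real Banach space $E$ with the Kadec–Klee property, the following are equivalent.*

1. *$E$ is a Hilbert space.*
2. *All resolvents are nonexpansive for some continuous metric on $E$.*
3. *For some $m$, the family of all resolvents has a nonconstant Lyapunov functional on $E^m$.*

*Proof.* Clearly (1) implies (2), and (2) implies (3). Suppose that $E$ is not a Hilbert space, and let $\mathbf x,\mathbf y$ be tuples of distinct points. By Lemma 3, we may work in a finite-dimensional non-Hilbert subspace containing them.

Choose linear coordinates on its dual such that the first separates the $Jx_i$ and the second separates the $Jy_i$. One shear changes the last $d-1$ coordinates of $Jx_i$ into those of $Jy_i$, and a second shear corrects the first coordinate. By Theorem 11(a), every Lyapunov functional satisfies $\Theta(\mathbf y)\le\Theta(\mathbf x)$. By symmetry and continuity, $\Theta$ is constant. □

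When a common solution is prescribed, Theorem 12 singles out the functional (1).

**Corollary 14.** *Let $E$ and $p$ be as in Theorem 12, and suppose that (i) holds. A continuous $\Theta:E^m\to\mathbb R$ is a Lyapunov functional for the resolvents fixing $p$ if and only if*

$$\Theta(x_1,\dots,x_m)=\Psi\big(\phi(p,x_1),\dots,\phi(p,x_m)\big)$$

*for a function $\Psi$ that is nondecreasing in each variable.*

*Proof.* Sufficiency follows from (4). For necessity, we must show that $\Theta(\mathbf y)\le\Theta(\mathbf x)$ whenever $\phi(p,y_i)\le\phi(p,x_i)$ for all $i$. If the $x_i$ are distinct, this follows from Theorem 12(iii). In general, we make them distinct by moving the points $Jx_i$ slightly outward along rays from $Jp$. This does not decrease $\phi(p,x_i)$, and we conclude by continuity. □

## 5. Some Applications

*5.1. Application to Lebesgue Spaces.* In these spaces, every point satisfies condition (i).

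**Corollary 15.** *Let $E=L^q(\mu)$, where $1<q<\infty$, $q\ne2$ and $3\le\dim E\le\infty$. Then statements (ii) and (iii) of Theorem 12 hold for every $p\in E$.*

*Proof.* Suppose that $J$ is affine on an open ball. Then $\|\cdot\|^2$ is a polynomial of degree at most two there. The ball contains a sum of two nonzero functions with disjoint supports. Restricting to their span, we find that $(s^q+t^q)^{2/q}$ is such a polynomial on an open subset of the positive quadrant. By analyticity and homogeneity,

$$(s^q+t^q)^{2/q}=s^2+\kappa st+t^2\quad\text{for all }s,t\ge0$$

with some constant $\kappa$. Differentiation at $t=0$ gives $\kappa=0$. Then $s=t=1$ gives $q=2$, a contradiction. □

Theorem 11(a) applies already in the plane $\ell^q_2$, $q\ne2$. Take any Hénon mapping $f(s,t)=(t,1-at^2-bs)$ with $b\ne0$. It is a diffeomorphism with Jacobian $b$. So $J^{-1}fJ$ is a locally uniform limit of products of resolvents exactly when $0<b\le1$.

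*5.2. Application to Iterative Schemes.* An estimate for finitely many steps of a scheme involves only finitely many values of the mapping, so exact interpolation applies to it.

**Corollary 16.** *Let $E$ and $p$ be as in Theorem 12, and suppose that (i) holds. Let $T:E\to E$ be injective, with $Tp=p$ and $\phi(p,Tx)<\phi(p,x)$ for $x\ne p$. Consider any deterministic scheme that uses $T$ only through finitely many evaluations. Then there is a product $U$ of resolvents of continuous monotone variational inequalities, all solved by $p$, for which the scheme makes the same evaluations, receives the same values and returns the same output.*

*Proof.* Apply Theorem 12(ii) to the evaluation points other than $p$ and their images under $T$. By induction on the number of evaluations, the two runs coincide. □

*Remark 17.* Our results relate to [4–8] as follows.

(a) Those papers use the implication from (3) to (4). Theorem 12 gives its converse for products. When $\dim E\ge3$ and $J$ is not affine near $p$, the class (4) is the smallest pointwise closed semigroup that contains the resolvents fixing $p$.

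(b) In a finite-dimensional non-Hilbert space, the two operations in (5) have different strength. Composition respects the volume constraint of Theorem 11(a), and one further Mann average removes it.

(c) We give no bound on the number of factors. Theorem 12 concerns one prescribed common fixed point and finite sets of data. It does not assert uniform approximation on compact sets, and it does not cover dimension two.

## References

[1] Y. I. Alber, "Metric and generalized projection operators in Banach spaces: properties and applications," in *Theory and Applications of Nonlinear Operators of Accretive and Monotone Type*, pp. 15–50, Dekker, New York, 1996.

[2] F. Kohsaka and W. Takahashi, "Existence and approximation of fixed points of firmly nonexpansive-type mappings in Banach spaces," *SIAM Journal on Optimization*, vol. 19, pp. 824–835, 2008.

[3] H. H. Bauschke, J. M. Borwein, and P. L. Combettes, "Bregman monotone optimization algorithms," *SIAM Journal on Control and Optimization*, vol. 42, pp. 596–636, 2003.

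[4] W. Takahashi and K. Zembayashi, "Strong and weak convergence theorems for equilibrium problems and relatively nonexpansive mappings in Banach spaces," *Nonlinear Analysis*, vol. 70, pp. 45–57, 2009.

[5] H. Zegeye and N. Shahzad, "A hybrid scheme for finite families of equilibrium, variational inequality and fixed point problems," *Nonlinear Analysis*, vol. 74, pp. 263–272, 2011.

[6] S. Matsushita and W. Takahashi, "A strong convergence theorem for relatively nonexpansive mappings in a Banach space," *Journal of Approximation Theory*, vol. 134, pp. 257–266, 2005.

[7] X. Qin, Y. J. Cho, and S. M. Kang, "Convergence theorems of common elements for equilibrium problems and fixed point problems in Banach spaces," *Journal of Computational and Applied Mathematics*, vol. 225, pp. 20–30, 2009.

[8] P. Phuangphoo and P. Kumam, "A new hybrid projection algorithm for system of equilibrium problems and variational inequality problems and two finite families of quasi-ϕ-nonexpansive mappings," *Abstract and Applied Analysis*, 2013.

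[9] S. Ohta and K.-T. Sturm, "Non-contraction of heat flow on Minkowski spaces," *Archive for Rational Mechanics and Analysis*, vol. 204, pp. 917–944, 2012.

[10] P. Mertikopoulos, C. Papadimitriou, and G. Piliouras, "Cycles in adversarial regularized learning," in *Proceedings of the ACM–SIAM Symposium on Discrete Algorithms*, 2018.

[11] Y. K. Cheung and G. Piliouras, "Chaos, extremism and optimism: volume analysis of learning in games," in *Advances in Neural Information Processing Systems*, vol. 33, 2020.

[12] V. Jurdjevic, *Geometric Control Theory*, Cambridge University Press, Cambridge, 1997.

[13] E. Andersén, "Volume-preserving automorphisms of $\mathbb C^n$," *Complex Variables*, vol. 14, pp. 223–235, 1990.

[14] M. Leshno, V. Ya. Lin, A. Pinkus, and S. Schocken, "Multilayer feedforward networks with a nonpolynomial activation function can approximate any function," *Neural Networks*, vol. 6, pp. 861–867, 1993.

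[15] Q. Li, T. Lin, and Z. Shen, "Deep learning via dynamical systems: an approximation perspective," *Journal of the European Mathematical Society*, vol. 25, pp. 1671–1709, 2023.

[16] A. Koldobsky, A. Merkurjev, and V. Yaskin, "On polynomially integrable convex bodies," *Advances in Mathematics*, vol. 320, pp. 876–886, 2017.

[17] I. Cioranescu, *Geometry of Banach Spaces, Duality Mappings and Nonlinear Problems*, Kluwer, Dordrecht, 1990.

[18] R. S. Palais, "Extending diffeomorphisms," *Proceedings of the American Mathematical Society*, vol. 11, pp. 274–277, 1960.
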